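# Adaptive Min-Max Bias Regression Near the Breakdown Point

Claude

*Autonomous unpublished manuscript*

## Abstract

The breakdown rate of Mazzi (1991) measures how fast the maximum bias of a regression estimate diverges as the fraction $\epsilon$ of contamination approaches the breakdown point. It was computed for S-, τ- and MM-estimates at the Gaussian model, relative to the best S-estimate.

We find the best behavior near $\epsilon=1/2$ among all regression equivariant estimates, and show that one estimate achieves it over a nonparametric family of models. In these models the carriers give no mass to hyperplanes through the origin, the errors have positive, symmetric, unimodal conditional densities, and a first moment condition holds. The estimate is regression, scale and affine equivariant, and uses neither the model nor $\epsilon$. For each model $P$ there is an $\epsilon_P<1/2$ such that, on $[\epsilon_P,1/2)$, its maximum bias equals the lower bound of He and Simpson. This holds in every dimension and for every seminorm.

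A modified estimate keeps this property, with other thresholds, and is fully efficient at the Gaussian model. The thresholds we obtain are very close to $1/2$, and no efficient algorithm is given.

# Chapter 1. Introduction

The breakdown point tells us where the maximum bias curve $B_T(\epsilon)$ of an estimate $T$ becomes infinite. Mazzi (1991) proposed to record also the speed of divergence. Her breakdown rate is the limit of the ratio between $B_T$ and the curve of a baseline, the S-estimate based on a jump function. Her Theorems 2–4 evaluate this limit for S-, τ- and MM-estimates at the Gaussian model; see also Berrendero, Mazzi, Romo and Zamar (1998). The thesis closes by proposing to maximize efficiency under a constraint on the breakdown rate.

The choice of baseline rests on optimality within a class. Martin, Yohai and Zamar (1989) proved that jump S-estimates have min-max bias among M-estimates with general scale, and Yohai and Zamar (1993) extended this to residual admissible estimates. Both results assume elliptical carriers. Curves for other carriers and other estimates were derived by Berrendero and Zamar (2001) and Berrendero, Mendes and Tyler (2007).

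Less is known when all equivariant estimates compete. He and Simpson (1993), extending the argument of Huber (1964) for the median, gave a lower bound. They also showed that in parametric families a minimum distance estimate comes within a dimension-free factor of it. With one carrier the median of the slopes attains the bound. With several carriers, the projection estimates of Maronna and Yohai (1993) have a bias bound of approximately twice the minimum. Recent work on $\epsilon\uparrow1/2$ concerns the estimation of a mean and gives rates up to constants (Chen, Sridharan and Steurer, 2025; Peng and Neykov, 2026).

Our main result is Theorem 2. Consider the model $y=x'\theta+u$ under assumptions A1 and A2 of Section 2.1, and measure bias with any seminorm $N$. We construct a single equivariant functional $T^*$ such that, for every such model $P$ and all $\epsilon_P\le\epsilon<1/2$,

$$B_{T^*}(\epsilon;P)=\min_T B_T(\epsilon;P)=\max\Big\{N(v):\ P(|u|\le|x'v|)\le\frac{\epsilon}{1-\epsilon}\Big\}.$$

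The minimum runs over all regression equivariant functionals, including those designed for $P$. Thus, near the breakdown point, nothing is gained by knowing the distribution of the carriers or of the errors. The carriers need not be elliptical, and the errors may be heteroscedastic. We are not aware of a published result of this kind for more than one carrier.

At the Gaussian model the optimal curve is smaller than Mazzi's baseline by an unbounded factor. Theorem 3 shows that the optimal rate costs no efficiency, which answers her closing question when all equivariant estimates are allowed.

Several ingredients are borrowed. Working with the models that could have produced the data comes from minimum distance estimation (Donoho and Liu, 1988; He and Simpson, 1993). Checking the fit on a small class of sets is due to Yatracos (1985). The wedges in Lemma 5 are those of regression depth (Rousseeuw and Hubert, 1999). Reverting to an efficient estimate when the model fits is in the spirit of Gervini and Yohai (2002).

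The new step is geometric. Models which could defeat the lower bound must form two clusters. Within a cluster, any disagreement about $\theta$ uses up more contamination than it can convert into bias.

# Chapter 2. Maximum Bias in Regression

## 2.1 The Regression Model

Let $\mathcal M$ be the family of distributions $P$ of $(y,x)\in R^{1+p}$ under which $y=x'\theta_P+u$ and

- **A1.** $P(x'v=0)=0$ for every $v\neq0$;
- **A2.** given $x$, the error $u$ has a density $f_x$ which is positive, even and non-increasing on $[0,\infty)$, and $E_P\{f_x(0)|x|\}<\infty$.

Here $|x|$ is the Euclidean norm. The vector $\theta_P$ is determined by $P$. If $u$ is independent of $x$, the moment condition asks for a bounded error density and $E|x|<\infty$. One coordinate of $x$ may be constant, so an intercept is allowed.

The family $\mathcal M$ is preserved by the transformations

$$(y,x)\mapsto(\sigma y+x'b,\ Z'x),\qquad \sigma\ne0,\quad b\in R^p,\quad Z\text{ invertible},\tag{2.1}$$

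which send $\theta$ to $Z^{-1}(\sigma\theta+b)$. A functional is *equivariant* if it transforms in the same way. It is *regression equivariant* if it does so when $\sigma=1$ and $Z$ is the identity.

The neighborhood $\mathcal V_\epsilon(P)$ consists of the distributions $H\ge(1-\epsilon)P$. Given a seminorm $N$, put

$$B_T(\epsilon;P)=\sup\{N(T(H)-\theta_P):H\in\mathcal V_\epsilon(P)\}.$$

The bias is infinite if $T$ is undefined somewhere on the neighborhood. By the choice of $N$ one can study all the coefficients, the slopes alone, or one contrast.

## 2.2 The Lower Bound

We attach to $P\in\mathcal M$ a function and a norm:

$$\Psi_P(v)=P(|u|\le|x'v|),\qquad \|v\|_P=2E_P\{f_x(0)|x'v|\}.$$

The function $\Psi_P$ is continuous, even and strictly less than one. By A2, $s\mapsto\Psi_P(sv)$ is concave and non-decreasing on $[0,\infty)$, and vanishes at zero.

If $|v_n|\to\infty$, then along a subsequence $v_n/|v_n|$ converges, and A1 gives $|x'v_n|\to\infty$ almost surely along that subsequence. Hence $\Psi_P(v)\to1$ as $|v|\to\infty$. For $\epsilon<1/2$ the symmetric set

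$$K_P(\epsilon)=\{v:\Psi_P(v)\le\epsilon/(1-\epsilon)\}$$

is therefore compact. Let

$$B^*(\epsilon;P)=\max\{N(v):v\in K_P(\epsilon)\}.$$

By compactness, $B^*$ is right continuous in $\epsilon$. We include the short proof of the known lower bound.

**Proposition 1** (He and Simpson, 1993): *If $T$ is regression equivariant, $P\in\mathcal M$ and $\epsilon<1/2$, then $B_T(\epsilon;P)\ge B^*(\epsilon;P)$.*

**Proof:** Take $v\in K_P(\epsilon)$ and let $P_\pm$ be the laws of $(y\pm x'v,x)$ under $P$. By A2, the maximum of their densities has integral $1+\Psi_P(v)\le1/(1-\epsilon)$. So some $H$ belongs to both $\mathcal V_\epsilon(P_+)$ and $\mathcal V_\epsilon(P_-)$. By equivariance,

$$2B_T(\epsilon;P)\ge N(T(H)-\theta_P-v)+N(T(H)-\theta_P+v)\ge2N(v).\qquad\square$$

## 2.3 The Threshold of a Model

For $0<\beta<1$ define

$$\omega_P(\beta)=\max\{\|v\|_P:\Psi_P(v)\le1-\beta\},\qquad M_P=10\,\omega_P(1/10).$$

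These numbers are positive and finite. We have $\Psi_P>0.9$ on the sphere $\|v\|_P=M_P$, so concavity gives

$$\Psi_P(v)\ge0.9\,\|v\|_P/M_P\qquad\text{if }\|v\|_P\le M_P.\tag{2.2}$$

Writing $q=|x'e_1|+|x'e_2|$, let

$$\zeta_P(z)=\sup_{\|e_1\|_P,\,\|e_2\|_P\le1}E_P\Big[q\,\big\{f_x(|x'z|/2)+2f_x(0)\,I(|x'z|\le4M_Pq)\big\}\Big].$$

**Lemma 1:** *$\zeta_P(z)\to0$ as $|z|\to\infty$.*

**Proof:** There is a constant $c$ with $q\le c|x|$ for all admissible $e_1,e_2$. Replacing $q$ by $c|x|$ gives an upper bound whose integrand is at most $3c|x|f_x(0)$. Every sequence with $|z_n|\to\infty$ has a subsequence along which $|x'z_n|\to\infty$ almost surely. Along it the integrand tends to zero, and dominated convergence applies. □

Let $R_P$ be the smallest $R\ge M_P(1+M_P)$ such that

$$\zeta_P(z)\le0.4/M_P\qquad\text{whenever }\|z\|_P>R.\tag{2.3}$$

The *threshold* $\epsilon_P$ is defined by

$$\frac{\epsilon_P}{1-\epsilon_P}=\max\{\Psi_P(v):\|v\|_P\le R_P\}.$$

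Since $\Psi_P<1$, we have $\epsilon_P<1/2$. Moreover,

$$\epsilon\ge\epsilon_P\ \text{ and }\ v\notin K_P(\epsilon)\quad\Longrightarrow\quad\|v\|_P>R_P.\tag{2.4}$$

Under (2.1), the objects $\Psi_P$, $\|\cdot\|_P$ and $\zeta_P$ are transported by $v\mapsto\sigma Z^{-1}v$. Consequently $M_P$, $R_P$ and $\epsilon_P$ are invariant.

**Remark:** The threshold need not deteriorate with the dimension. Suppose that $u$ is independent of $x$, with density $f$, and that for all $v\ne0$ and $r>0$

$$E(x'v)^2\le\kappa(E|x'v|)^2,\qquad P(|x'v|\le rE|x'v|)\le\kappa r.$$

Centered Gaussian carriers satisfy this with $\kappa=\pi/2$. Then $\epsilon_P$ is at most a number below $1/2$ which depends only on $\kappa$ and $f$.

Indeed, $P(|x'v|\le L)\le2\kappa f(0)L/\|v\|_P$ for every $L>0$, which bounds $M_P$. The same inequality, together with $Eq^2\le\kappa/f(0)^2$ and the Cauchy–Schwarz inequality, makes the convergence in Lemma 1 uniform in terms of $\|z\|_P$. This bounds $R_P$. Finally, if $\|v\|_P\le R$, Markov's inequality gives $1-\Psi_P(v)\ge\frac12P(|u|>R/f(0))$.

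# Chapter 3. Models That Fit the Same Distribution

A contaminated distribution lies in the neighborhoods of many models, and each of them asks that the estimate be close to its own coefficient. In this chapter we show that all these demands can be met at once.

## 3.1 Coherent Families

Let $\mathcal C_k$ be the class of subsets of $R^{1+p}$ whose indicator is a function of the signs of $k$ linear forms in $(y,x)$. Put $\mathcal C=\mathcal C_6$. These classes are closed under complements and under (2.1). We use the pseudometric

$$\Delta(P,Q)=\sup_{C\in\mathcal C_2}|P(C)-Q(C)|.$$

**Definition:** A set of pairs $(P,\epsilon)$, with $P\in\mathcal M$ and $\epsilon_P\le\epsilon<1/2$, is *coherent* if

$$\sum_{j=1}^4(1-\epsilon_j)P_j(C_j)\le1\tag{3.1}$$

for any four of its members, not necessarily distinct, and any disjoint sets $C_1,\dots,C_4\in\mathcal C$.

For a member $(P_i,\epsilon_i)$ we write $\theta_i,\Psi_i,\|\cdot\|_i,M_i,R_i,\zeta_i$ for the objects attached to $P_i$. We also put $w_i=1-\epsilon_i$, $K_i=K_{P_i}(\epsilon_i)$ and $\Delta_{ij}=\Delta(P_i,P_j)$.

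**Lemma 2:** *Any three members of a coherent family satisfy $\Delta_{12}+\Delta_{13}+\Delta_{23}\le2$.*

**Proof:** For $i<j$ choose $C_{ij}\in\mathcal C_2$, and let $C_{ji}$ be its complement. The three sets $C_i=\bigcap_{j\ne i}C_{ij}$ are disjoint and belong to $\mathcal C$. Since $w_i>1/2$, (3.1) gives

$$2\ge\sum_iP_i(C_i)\ge\sum_i\Big\{\sum_{j\neq i}P_i(C_{ij})-1\Big\}=\sum_{i<j}\{P_i(C_{ij})-P_j(C_{ij})\}.$$

Now take the supremum over the sets $C_{ij}$. □

## 3.2 The Two Clusters

The next lemma compares two models which overlap. It is essential that its constant depends on only one of them, because $\mathcal M$ contains arbitrarily irregular models.

**Lemma 3:** *Let $P,Q\in\mathcal M$, $0<\beta\le1/2$ and $\Delta(P,Q)\le1-2\beta$. Then, for every $t\in R^p$,*

$$\|t-\theta_Q\|_Q\le\beta^{-1}\omega_Q(\beta)\,(1+\|t-\theta_P\|_P).$$

**Proof:** Put $v=t-\theta_Q$ and $\tau=\beta/(1+\|t-\theta_P\|_P)$. The set

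$$C=\{|y-x'\theta_Q|\le\tau|x'v|\}$$

belongs to $\mathcal C_2$, and $Q(C)=\Psi_Q(\tau v)$.

Under $P$, given $x$, the event $C$ says that $u$ lies in an interval centered at $m=x'(\theta_Q-\theta_P)$. The half-length of this interval is at most $\tau|m|+\tau|x'(t-\theta_P)|$.

We first bound the probability of the part within distance $\tau|m|$ of $m$. By symmetry let $m>0$. The average of $f_x$ over $[(1-\tau)m,(1+\tau)m]$ is at most its average over $[0,(1+\tau)m]$, which is at most $1/(2m)$. So this part has probability at most $\tau$.

The rest of the interval has probability at most $2f_x(0)\tau|x'(t-\theta_P)|$. Integrating over $x$,

$$P(C)\le\tau(1+\|t-\theta_P\|_P)=\beta.$$

Therefore $\Psi_Q(\tau v)=Q(C)\le1-\beta$, and so $\tau\|v\|_Q\le\omega_Q(\beta)$. □

With $\beta=1/10$ we obtain

$$\Delta_{ik}\le4/5\quad\Longrightarrow\quad\|t-\theta_i\|_i\le M_i(1+\|t-\theta_k\|_k)\ \text{ for all }t.\tag{3.2}$$

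In particular, $\Delta_{ik}\le 4/5$ implies $\|\theta_k-\theta_i\|_i\le M_i$.

**Lemma 4:** *Suppose that a finite coherent family has $0$ in the convex hull of the $\theta_i$, and that $\|\theta_i\|_i>R_i$ for every $i$. Then the indices can be split into two non-empty sets so that $\|\theta_k-\theta_i\|_i\le M_i$ whenever $i$ and $k$ belong to the same set.*

**Proof:** Give the label 1 to a member with the largest $M_i$. The vector $\theta_1$ is a convex combination of the differences $\theta_1-\theta_k$. Hence some member, labelled 2, satisfies

$$\|\theta_2-\theta_1\|_1>R_1\ge M_1(1+M_1).\tag{3.3}$$

By (3.2), $\Delta_{12}>4/5$.

Suppose that $\Delta_{1k}$ and $\Delta_{2k}$ were both at most $4/5$ for some $k$. Two applications of (3.2) would give

$$\|\theta_2-\theta_1\|_1\le M_1(1+\|\theta_2-\theta_k\|_k)\le M_1(1+M_k)\le M_1(1+M_1),$$

contrary to (3.3). So one of the two distances exceeds $4/5$, and by Lemma 2 the other is less than $2/5$.

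Thus $I=\{k:\Delta_{1k}<2/5\}$ and $J=\{k:\Delta_{2k}<2/5\}$ partition the indices, with $1\in I$ and $2\in J$. Within each set all distances are less than $4/5$, and (3.2) completes the proof. □

## 3.3 The Mass Required by One Cluster

If $\theta_i\notin K_i$, the measure $w_iP_i$ gives mass greater than $1/2$ to the wedge $\{y\,x'\theta_i>0\}$. Some of this mass is lost when $\theta_i$ is replaced by an average over a cluster. We now show that a second member of the cluster makes up for the loss.

**Lemma 5:** *Let $(P_i,\epsilon_i)$, $i\in I$, be finitely many members of a coherent family. Suppose that $\theta_i\notin K_i$ and $\|\theta_k-\theta_i\|_i\le M_i$ for all $i,k\in I$. Let $v$ be a convex combination of the $\theta_i$, and put $A=\{y\,x'v>0\}$. Then there are $i,k\in I$ and disjoint subsets $C_1,C_2\in\mathcal C$ of $A$ such that*

$$w_iP_i(C_1)+w_kP_k(C_2)>1/2.$$

**Proof:** By (2.4), $\|\theta_i\|_i>R_i>M_i\ge\|v-\theta_i\|_i$, so $v\ne0$.

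*The loss.* Let

$$L_i=P_i\big(|u|\le|x'\theta_i|,\ (x'\theta_i)(x'v)<0\big).$$

Given $x$, the $P_i$-probability of $A$ is $\frac12\{1\pm P_i(|u|\le|x'\theta_i|\mid x)\}$, where the sign is that of $(x'\theta_i)(x'v)$. Hence $P_i(A)=\frac12\{1+\Psi_i(\theta_i)\}-L_i$. The condition $\theta_i\notin K_i$ means that $w_i\{1+\Psi_i(\theta_i)\}>1$. Therefore

$$w_iP_i(A)>\tfrac12-w_iL_i\qquad\text{for all }i\in I.\tag{3.4}$$

Fix an $i$ which maximizes $w_iL_i$. Then fix a $k$ which maximizes $s=\|\theta_k-\theta_i\|_i$. If $s=0$, then $v=\theta_i$ and $L_i=0$, and we may take $C_1=A$, $C_2=\emptyset$.

Assume that $s>0$, and write

$$a=x'\theta_i,\qquad b=x'(v-\theta_i),\qquad c=x'(\theta_k-\theta_i),\qquad\Gamma=\{|a|>4(|b|+|c|)\}.$$

If $a(a+b)<0$, then $|a|<|b|$ and $x\notin\Gamma$. Consequently

$$L_i\le2E_i\{f_x(0)|b|\,I_{\Gamma^c}\}.\tag{3.5}$$

From here on $f_x$ is the error density of $P_i$.

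*The gain.* Define

$$W=\{(x'\theta_k)(x'v)>0,\ |y-x'\theta_k|<|x'\theta_k|\},\qquad\chi=I_W\,\mathrm{sgn}\{c\,(x'\theta_k-y)\}.$$

On $W$ the response has the sign of $x'\theta_k$, so $W\subset A$. Under $P_k$, given $x$, the function $\chi$ is odd in the error. Hence $E_k\chi=0$.

Under $P_i$ we have $x'\theta_k-y=c-u$. Put $h=|a+c|$. If $(a+c)(a+b)>0$, the symmetry of $f_x$ gives

$$
\begin{aligned}
E_i(\chi\mid x)&=E_i\big\{\mathrm{sgn}(u+|c|)\,I\big(\big|u+|c|\big|<h\big)\mid x\big\}\\
&=P_i(|u|\le|c|\mid x)-P_i(|u-h|\le|c|\mid x).
\end{aligned}\tag{3.6}
$$

This is non-negative by unimodality. For all other $x$ the conditional expectation is zero.

On $\Gamma$ the numbers $a$, $a+b$ and $a+c$ have the same sign, and $h-|c|\ge|a|/2$. So (3.6) applies, and its last probability is at most $2|c|f_x(|a|/2)$. Off $\Gamma$ we use

$$E_i(\chi\mid x)\ge0\ge P_i(|u|\le|c|\mid x)-2f_x(0)|c|.$$

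Integrating over $x$,

$$E_i\chi\ge\Psi_i(\theta_k-\theta_i)-2E_i\{|c|f_x(|a|/2)\}-2E_i\{f_x(0)|c|\,I_{\Gamma^c}\}.\tag{3.7}$$

*Comparison of gain and loss.* By convexity, $\|v-\theta_i\|_i\le s\le M_i$. Thus $e_1=(v-\theta_i)/s$ and $e_2=(\theta_k-\theta_i)/s$ are admissible in the definition of $\zeta_i$. With this choice $|b|+|c|=sq$ and $\Gamma^c\subset\{|a|\le4M_iq\}$. From (3.5) and (3.7), followed by (2.2) and (2.3),

$$E_i\chi-2L_i\ \ge\ \Psi_i(\theta_k-\theta_i)-2s\,\zeta_i(\theta_i)\ \ge\ \frac{0.9\,s}{M_i}-\frac{0.8\,s}{M_i}>0.\tag{3.8}$$

*The two sets.* Let $W_\pm=\{\chi=\pm1\}$, and consider the two choices

$$(C_1,C_2)=(W_+,\ A\setminus W_+)\qquad\text{and}\qquad(C_1,C_2)=(A\setminus W_-,\ W_-).$$

These sets are determined by the signs of the six forms $y$, $x'v$, $x'\theta_k$, $y-x'\theta_k$, $y-2x'\theta_k$ and $c$. So they belong to $\mathcal C$.

Averaged over the two choices, the indicators of $C_1$ and $C_2$ are $(I_A+\chi)/2$ and $(I_A-\chi)/2$. The average of $w_iP_i(C_1)+w_kP_k(C_2)$ is therefore

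$$\tfrac12\{w_iP_i(A)+w_kP_k(A)\}+\tfrac12w_iE_i\chi\ >\ \tfrac12-w_iL_i+\tfrac12w_iE_i\chi\ >\ \tfrac12.$$

The first inequality uses (3.4) and the choice of $i$, and the second uses (3.8). One of the two choices has the required property. □

## 3.4 The Common Point

We use the lemma of Knaster, Kuratowski and Mazurkiewicz (1929) in the following form. Let $D_1,\dots,D_m$ be closed subsets of the simplex of probability vectors $\lambda\in R^m$. If every $\lambda$ belongs to some $D_i$ with $\lambda_i>0$, then the $D_i$ have a common point.

**Theorem 1:** *For every non-empty coherent family there is a $t\in R^p$ such that $t-\theta_P\in K_P(\epsilon)$ for all its members $(P,\epsilon)$.*

**Proof:** The sets $\theta_P+K_P(\epsilon)$ are compact, so it is enough to consider a finite family. Let

$$D_i=\Big\{\lambda:\ \sum_j\lambda_j\theta_j-\theta_i\in K_i\Big\}.$$

A common point of these closed sets provides the required $t$. So we need only verify the covering condition.

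Suppose that it fails at $\lambda$. Discard the members with $\lambda_i=0$, and replace $y$ by $y-x'\sum_j\lambda_j\theta_j$. This preserves coherence and the sets $K_i$. We now have

$$\sum_i\lambda_i\theta_i=0,\qquad\lambda_i>0,\qquad\theta_i\notin K_i\quad\text{for all }i.$$

By (2.4), Lemma 4 applies and gives two clusters $I$ and $J$. Let $v_I$ and $v_J$ be the $\lambda$-weighted means of the $\theta_i$ over the two clusters. Then $v_J$ is a negative multiple of $v_I$, so the wedges $\{y\,x'v_I>0\}$ and $\{y\,x'v_J>0\}$ are disjoint.

Lemma 5, applied to each cluster, produces four disjoint sets for which the sum in (3.1) exceeds one. This contradicts coherence. □

# Chapter 4. The Optimal Breakdown Rate

Section 4.1 turns Theorem 1 into an estimate. Section 4.2 computes its rate of divergence, and Section 4.3 deals with efficiency.

## 4.1 The Min-Max Bias Estimate

Let $H$ be a distribution on $R^{1+p}$ and let $\gamma\ge0$. The tolerance $\gamma$ is needed only for empirical distributions. Define $\mathcal F_\gamma(H)$ as the set of pairs $(P,\epsilon)$ with $P\in\mathcal M$, $\epsilon_P\le\epsilon<1/2$ and

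$$(1+4\gamma)(1-\epsilon)P(C)\le H(C)+\gamma\qquad\text{for all }C\in\mathcal C.$$

Adding four such inequalities shows that $\mathcal F_\gamma(H)$ is coherent. Whenever it is non-empty, Theorem 1 shows that the compact convex set

$$\mathcal A_\gamma(H)=\bigcap_{(P,\epsilon)\in\mathcal F_\gamma(H)}\big\{\theta_P+\operatorname{conv}K_P(\epsilon)\big\}$$

is non-empty.

**Definition:** $T^*_\gamma(H)$ is the centroid of $\mathcal A_\gamma(H)$, computed within its affine hull. We write $T^*=T_0^*$.

Every step of the construction commutes with (2.1), so $T^*_\gamma$ is equivariant.

Let $H_n$ be the empirical distribution of an i.i.d. sample from $H$, and fix $\gamma_n\to0$ with $\sqrt n\,\gamma_n\to\infty$. The class $\mathcal C$ is built from six linear forms, so it has finite Vapnik–Chervonenkis dimension. For such a class, $E\sup_{C\in\mathcal C}|H_n(C)-H(C)|=O(n^{-1/2})$ uniformly in $H$ (Devroye and Lugosi, 2001, Chapters 3 and 4). Hence the event

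$$\Omega_n=\Big\{\sup_{C\in\mathcal C}|H_n(C)-H(C)|\le\gamma_n\Big\}$$

has probability tending to one, uniformly in $H$.

**Theorem 2:** *For every $P\in\mathcal M$, the functional $T^*$ has breakdown point $1/2$ and $T^*(P)=\theta_P$. Moreover, for every seminorm $N$ and every $\epsilon\in[\epsilon_P,1/2)$:*

- *(a) $B_{T^*}(\epsilon;P)=B^*(\epsilon;P)=\min_TB_T(\epsilon;P)$, where $T$ ranges over all regression equivariant functionals;*
- *(b) if $H\in\mathcal V_\epsilon(P)$ and $n$ is large enough, then on $\Omega_n$*

$$N\big(T^*_{\gamma_n}(H_n)-\theta_P\big)\le B^*(\epsilon+4\gamma_n;P)=B^*(\epsilon;P)+o(1).$$

**Proof:** If $\epsilon\ge\epsilon_P$ and $H\in\mathcal V_\epsilon(P)$, then $(P,\epsilon)\in\mathcal F_0(H)$. Hence $T^*(H)-\theta_P\in\operatorname{conv}K_P(\epsilon)$. A seminorm has the same maximum on a compact set and on its convex hull, so $B_{T^*}\le B^*$. Proposition 1 completes the proof of (a).

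For (b), note that $(1+4\gamma)(1-\epsilon-4\gamma)\le1-\epsilon$. Thus on $\Omega_n$ we have $(P,\epsilon+4\gamma_n)\in\mathcal F_{\gamma_n}(H_n)$, as soon as $\epsilon+4\gamma_n<1/2$. The same argument applies, and $B^*$ is right continuous.

The neighborhoods increase with $\epsilon$, so the bias is finite for all $\epsilon<1/2$. By (a), its Euclidean norm is unbounded as $\epsilon\uparrow1/2$. Finally, $P$ is invariant under $(y,x)\mapsto(2x'\theta_P-y,x)$, and equivariance forces $T^*(P)=\theta_P$. □

## 4.2 The Breakdown Rate

Theorem 2 provides a baseline for every model in $\mathcal M$. For $N\not\equiv0$, define

$$BR^*(T;P)=\liminf_{\epsilon\uparrow1/2}\frac{B_T(\epsilon;P)}{B^*(\epsilon;P)}.$$

Every regression equivariant $T$ has $BR^*(T;P)\ge1$, and $T^*$ attains the value one at all $P\in\mathcal M$. The baseline often has a simple asymptotic form.

**Corollary 1:** *Let $P\in\mathcal M$, with $u$ independent of $x$ and $E|u|<\infty$. Suppose that for unit vectors $e$ the variable $x'e$ has a density $g_e(r)$ which is bounded and jointly continuous in $(e,r)$. Then*

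$$\lim_{\epsilon\uparrow1/2}(1-2\epsilon)\,B_{T^*}(\epsilon;P)=E|u|\,\max_{|e|=1}N(e)\,g_e(0),$$

*and no regression equivariant functional has a smaller lower limit.*

**Proof:** By dominated convergence and compactness of the unit sphere, as $r\to\infty$,

$$r\{1-\Psi_P(re)\}=r\,E\int_{-|u|/r}^{|u|/r}g_e(z)\,dz\ \longrightarrow\ 2g_e(0)E|u|$$

uniformly in $e$. Let $r_\epsilon(e)$ be the largest $r$ with $re\in K_P(\epsilon)$. It tends to infinity uniformly in $e$, because $\Psi_P$ is continuous and less than one. Also $1-\Psi_P(r_\epsilon(e)e)=(1-2\epsilon)/(1-\epsilon)$.

Hence $(1-2\epsilon)r_\epsilon(e)\to g_e(0)E|u|$ uniformly in $e$. Since $B^*=\max_eN(e)r_\epsilon(e)$, the result follows from Theorem 2. □

**EXAMPLE:** Let $(y,x)$ be standard normal and let $N$ be the Euclidean norm, as in Mazzi (1991). Then $\Psi_P(v)=(2/\pi)\arctan|v|$. With $d=1-2\epsilon$, we obtain for $\epsilon\ge\epsilon_P$

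$$B_{T^*}(\epsilon)=\tan\frac{\pi\epsilon}{2(1-\epsilon)}\sim\frac1{\pi d}.$$

For $\epsilon<b<1-\epsilon$, the jump S-estimate $S_b$ satisfies (Martin, Yohai and Zamar, 1989)

$$\sqrt{1+B^2_{S_b}(\epsilon)}=\Phi^{-1}\Big(1-\frac{b-\epsilon}{2(1-\epsilon)}\Big)\Big/\Phi^{-1}\Big(\frac12+\frac{1-\epsilon-b}{2(1-\epsilon)}\Big).$$

For Mazzi's baseline $S_{1/2}$ this gives $B_{S_{1/2}}(\epsilon)\sim2d^{-1}\sqrt{\log(1/d)/\pi}$. Therefore

$$\frac{B^2_{T^*}(\epsilon)}{B^2_{S_{1/2}}(\epsilon)}\sim\frac{1}{4\pi\log(1/d)}\longrightarrow0.$$

In her scale $T^*$ has breakdown rate zero, whereas the rates in her Theorems 2–4 are positive or infinite.

Letting $b$ depend on $\epsilon$ does not close the gap. Both $b-\epsilon$ and $1-\epsilon-b$ are less than $d$, so the formula above gives

$$\inf_bB_{S_b}(\epsilon)\ge\{\tfrac12+o(1)\}\,B_{S_{1/2}}(\epsilon).$$

At this model, Yohai and Zamar (1993) show that $\inf_bB_{S_b}(\epsilon)$ bounds the maximum bias of every residual admissible estimate from below. All such estimates therefore have $BR^*=\infty$.

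## 4.3 Efficiency Under a Constraint on the Breakdown Rate

Let $U$ be any equivariant functional. Fix a target model $P_0\in\mathcal M$, a level $\bar\epsilon\in[\epsilon_{P_0},1/2)$ and a constant $D>0$. Let $\mathcal G$ be the set of images of $P_0$ under (2.1).

Define $\tilde T_\gamma(H)=U(H)$ if $U(H)$ is defined and some $P\in\mathcal G$ satisfies

$$(1-\bar\epsilon)P(C)\le H(C)+\gamma\ \text{ for all }C\in\mathcal C,\qquad\|U(H)-\theta_P\|_P\le D.\tag{4.1}$$

Otherwise let $\tilde T_\gamma(H)=T^*_\gamma(H)$. This functional is equivariant. We write $\tilde T=\tilde T_0$.

**Theorem 3:**

- *(a) For every $Q\in\mathcal M$ there is an $\tilde\epsilon_Q<1/2$ such that conclusions (a) and (b) of Theorem 2 hold at $Q$, for $\tilde T$ and $\tilde T_{\gamma_n}$, whenever $\tilde\epsilon_Q\le\epsilon<1/2$.*
- *(b) If $U(H_n)$ is consistent at $P_0$, then under $P_0$ we have $\tilde T_{\gamma_n}(H_n)=U(H_n)$ with probability tending to one.*
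- *(c) If $\|U(H)-\theta_{P_0}\|_{P_0}\le D$ on $\mathcal V_{\bar\epsilon}(P_0)$, then $B_{\tilde T}(\epsilon;P_0)\le B_U(\epsilon;P_0)$ for all $\epsilon<1/2$, with equality for $\epsilon\le\bar\epsilon$.*

**Proof:** (a) Put $\beta=(1-2\bar\epsilon)/8$ and let $\gamma\le\beta$. Suppose that $\frac12Q(C)\le H(C)+\gamma$ for all $C\in\mathcal C$. This covers every $H\in\mathcal V_\epsilon(Q)$ with $\gamma=0$, and its empirical distribution on $\Omega_n$ with $\gamma=\gamma_n$ and $n$ large.

If (4.1) fails, Theorem 2 applies. If it holds for some $P$, then for every $C\in\mathcal C_2$

$$(1-\bar\epsilon)P(C)+\tfrac12\{1-Q(C)\}\le1+2\gamma.$$

Since $1-\bar\epsilon>1/2$, it follows that

$$\Delta(P,Q)\le\frac{1/2+2\beta}{1-\bar\epsilon}\le1-2\beta.$$

Lemma 3 now gives

$$\|U(H)-\theta_Q\|_Q\le\beta^{-1}\omega_Q(\beta)(1+D).$$

The ball with this radius does not depend on $\epsilon$, and $\Psi_Q$ is bounded away from one on it. So it is contained in $K_Q(\epsilon)$ for all $\epsilon$ beyond some $\tilde\epsilon_Q\in[\epsilon_Q,1/2)$. This gives the upper bounds, and Proposition 1 gives the lower bound.

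(b) With probability tending to one, $H_n$ satisfies (4.1) with $P=P_0$ and $\gamma=\gamma_n$.

(c) On $\mathcal V_{\bar\epsilon}(P_0)$, condition (4.1) holds with $P=P_0$, so $\tilde T=U$ there. Now let $\epsilon>\bar\epsilon$ and $H\in\mathcal V_\epsilon(P_0)$. The value $\tilde T(H)$ is either $U(H)$ or $T^*(H)$. In the second case its bias is at most $B^*(\epsilon;P_0)$, by Theorem 2, and this is at most $B_U(\epsilon;P_0)$, by Proposition 1. □

**Remark:** Take $P_0$ Gaussian and let $U$ be least squares. The resulting estimate is fully efficient at $P_0$ and has $BR^*=1$ throughout $\mathcal M$.

If instead $U$ has breakdown point $1/2$ at $P_0$, a finite $D$ satisfies the hypothesis of (c). Then $\tilde T$ has the same sensitivity at $P_0$ as $U$, and its bias curve there is nowhere higher. If $U$ is consistent at $P_0$, the efficiency is also preserved.

## 4.4 Conclusions

- Under A1 and A2, the min-max bias among all regression equivariant functionals equals $B^*(\epsilon;P)$ on a left neighborhood of $1/2$. One equivariant functional attains it for all these models and all seminorms.

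- The optimal breakdown rate is compatible with full efficiency at the Gaussian model. Any equivariant estimate with breakdown point $1/2$ at a target model in $\mathcal M$ can be given the optimal rate without raising its bias curve at that model.

- The thresholds depend on the model. We have not tried to optimize them, and the proof places them very close to $1/2$. We do not determine the min-max bias below the threshold, nor do we treat models which violate the moment condition in A2.

- The construction intersects infinitely many convex sets. Finding a computable estimate with the same properties remains open.
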